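# Strong Convergence with Optimal Residual Rates for Split Equilibrium Problems and Normally *m*-Generalized Hybrid Mappings of Index Greater than −1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a split equilibrium problem that is also a common fixed point of finitely many normally $m$-generalized hybrid mappings in a Hilbert space. The mappings need not commute or be continuous. Assuming that a solution exists, we give an inertial projection algorithm that converges strongly to the nearest solution and has residuals $O(M^{-1/2})$ after $M$ evaluations. Our main result is an acceleration, valid for every $m$. If a linear function of the coefficients of one mapping, called its index, exceeds $-1$, then for any chosen $t\in[0,1/2]$ its residual can be made $O(M^{-(1-t)})$ while the other residuals are $O(M^{-t})$. These exponents are optimal among deterministic methods. The threshold $-1$ is sharp for methods based on convex combinations: for every index at most $-1$ there is a mapping, with $m$ large, on which no such method improves on the worst-case order $M^{-1/2}$.

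*2020 Mathematics Subject Classification.* 47H09, 47H25, 47J25, 65Y20.

*Key words and phrases.* Cesàro mean; Halpern iteration; normally $m$-generalized hybrid mapping; split equilibrium problem; residual rate.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space, and $\operatorname{Fix}(S)$ is the set of fixed points of $S:C\to C$. We write the definition of Kondo and Takahashi [13] in normalized form.

**Definition 1.1.** Let $m\ge1$. A mapping $S:C\to C$ is *normally $m$-generalized hybrid* if there are real numbers $a_k,b_k$ with $\sum_{k=0}^m a_k=1$ and $\sum_{k=0}^m b_k\le1$ such that
$$\sum_{k=0}^m a_k\|S^kx-Sy\|^2\le\sum_{k=0}^m b_k\|S^kx-y\|^2\qquad(x,y\in C).\tag{1.1}$$
We call
$$\sigma=1-\sum_{k=0}^m b_k\qquad\text{and}\qquad \iota=\sum_{k=0}^m k(a_k-b_k)$$
the *defect* and the *index* of the coefficients. We call the coefficients, and the mapping, *regular* if $\sigma>0$ or $\iota>-1$.

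**Remark 1.1.**

1. The coefficients may have either sign, and $S$ may be discontinuous.
2. Nonexpansive, nonspreading and hybrid mappings satisfy (1.1) with $m=1$ and $\iota=1$, so they are regular.
3. The case $\sigma=0$ gives the $m$-generalized hybrid mappings of [16]. For $m=1$ these are the generalized hybrid mappings of [11].
4. Adding zero coefficients increases $m$ without changing $\sigma$ or $\iota$.

The iterative theory of these mappings starts from Baillon's theorem [1] on the weak convergence of Cesàro means of nonexpansive iterates, which was extended to hybrid classes in [11, 16]. Strong convergence is usually obtained from the projection methods of Nakajo and Takahashi [17] and of Takahashi, Takeuchi and Kubota [21]. Hojo, Kondo and Takahashi [9] treated two commuting normally 2-generalized hybrid mappings. Takahashi, Wen and Yao [22] and Kondo [12] dispensed with commutativity for such pairs.

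Now let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex sets, let $B:H_1\to H_2$ be bounded and linear, and let $F$ and $G$ be bifunctions on $C$ and $D$. Write $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$, and similarly for $G$. The *split equilibrium problem* asks for a point of
$$\Gamma=\{x\in EP(F):Bx\in EP(G)\}.$$
Zhao, Liang and Liu [23] combined it with the fixed point problem for one 2-generalized hybrid mapping. Haruna, Lawan, Ugwunnadi and Aphane [8, Theorem 3.2] gave a strong convergence theorem for two commutative families of normally $m$-generalized hybrid mappings. At step $n$, their inertial shrinking projection algorithm uses means of the form
$$\frac1{(n+1)^N}\sum_{\mu_1=0}^n\cdots\sum_{\mu_N=0}^nS_1^{\mu_1}\cdots S_N^{\mu_N}x_n.\tag{1.2}$$
The algorithm is called accelerated, but no rate is proved for it.

Acceleration is well understood for a single nonexpansive mapping. Halpern's iteration [7] has residual $O(1/M)$ after $M$ evaluations [14, 20], and this order is optimal [19]. Lipschitz mappings are treated in [3]. These arguments rest on a bound for $\|Sx-Sy\|$ in terms of $\|x-y\|$. Inequality (1.1) supplies no such bound, and we know of no published $O(1/M)$ estimate under (1.1) for general $m$.

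This paper makes the following contributions.

1. We solve the problem of [8] without commutativity, identify the limit, and replace (1.2) by Cesàro means of the fixed length $m+1$. All residuals are $O(M^{-1/2})$. This part follows the established projection arguments of [17, 21, 22].
2. The main new result is that the residual of any one regular mapping can be accelerated up to the order $1/M$, with strong convergence preserved (Theorems 3.2 and 4.1). The algorithm uses $m$, but not the coefficients or $\|B\|$.
3. For every $\iota\le-1$ we construct a mapping of index $\iota$ that no method based on convex combinations can accelerate (Theorem 5.1).
4. For regular mappings, our algorithm attains every tuple of worst-case residual exponents that a deterministic method can attain (Theorem 5.2).

All rates concern residuals and count evaluations of the mappings and resolvents. The cost of metric projections is not counted.

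## 2. Preliminaries

Recall that $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,q-z\rangle\le0$ for all $q\in C$. In that case
$$\|q-z\|^2\le\|q-x\|^2-\|z-x\|^2\qquad(q\in C).\tag{2.1}$$
We impose the usual conditions of Blum and Oettli [2] on a bifunction $g:C\times C\to\mathbb R$:

- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([4]). *Assume (A1)–(A4) and let $r>0$. For each point $x$ of the Hilbert space there is a unique $z=J_r^gx\in C$ such that $g(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mappings $J_r^g$ and $I-J_r^g$ are firmly nonexpansive, and $\operatorname{Fix}(J_r^g)=EP(g)$.*

The next lemma is a form of Lieder's estimate [14]. We include the potential function proof from [6].

**Lemma 2.2.** *Suppose that $z_0=0$, $z_{j+1}=\frac{j+1}{j+2}(z_j-\zeta_j)$ and*
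$$2\langle z_{j+1}-z_j,\zeta_{j+1}-\zeta_j\rangle\ge\|\zeta_{j+1}-\zeta_j\|^2\qquad(j\ge0).$$
*Then $j\|\zeta_j\|\le2\|z_j\|$ for all $j$.*

*Proof.* We have
$$z_{j+1}-z_j=-\zeta_j-\tfrac1{j+1}z_{j+1}=-\tfrac{j+1}{j+2}\zeta_j-\tfrac1{j+2}z_j.$$
In the hypothesis, pair the first expression with $\zeta_{j+1}$ and the second with $\zeta_j$, and multiply by $(j+1)(j+2)$. This shows that $j(j+1)\|\zeta_j\|^2+2(j+1)\langle\zeta_j,z_j\rangle$ is nonincreasing in $j$. It vanishes at $j=0$, and the Cauchy–Schwarz inequality gives the claim. □

We also need an extension lemma. It is a finite version of a principle of monotone operator theory; compare Debrunner and Flor [5] and Martínez-Legaz and Svaiter [15]. Fix $\Lambda>0$. For triples $\pi=(y,\xi,h)$ and $\pi'=(y',\xi',h')$, each consisting of two vectors and a real number, put
$$\Phi(\pi,\pi')=\langle y-y',\xi-\xi'\rangle+2\Lambda\langle\xi,\xi'\rangle-h-h'.$$
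Call a finite nonempty family $(\pi_i)$ *copositive* if $\sum_{i,j}\lambda_i\lambda_j\Phi(\pi_i,\pi_j)\ge0$ whenever all $\lambda_i\ge0$.

**Lemma 2.3.** *Let $(\pi_i)$ be copositive and let $z$ be any vector. There is a vector $\zeta$ such that $\pi=(z,\zeta,\Lambda\|\zeta\|^2)$ satisfies $\Phi(\pi,\pi_i)\ge0$ for all $i$. The family remains copositive when $\pi$ is adjoined.*

*Proof.* Write $\pi_i=(y_i,\xi_i,h_i)$, and translate the first components so that $z=0$. Put $\beta_i=\langle y_i,\xi_i\rangle-h_i$ and $g_i=2\Lambda\xi_i-y_i$. Let bars denote averages with respect to a probability vector $\lambda$. Copositivity says that $\bar\beta\ge\langle\bar y,\bar\xi\rangle-\Lambda\|\bar\xi\|^2$. Hence
$$\Psi(\lambda):=\bar\beta+\frac{\|\bar g\|^2}{4\Lambda}\ge\frac{\|\bar y\|^2}{4\Lambda}\ge0.$$
Choose $\lambda$ minimizing $\Psi$ and set $\zeta=\bar g/(2\Lambda)$. Differentiation towards the $i$th vertex of the simplex gives
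$$\beta_i+\langle\zeta,g_i\rangle\ge\bar\beta+\langle\zeta,\bar g\rangle=\Psi(\lambda)+\Lambda\|\zeta\|^2.$$
Thus $\Phi(\pi,\pi_i)=\beta_i+\langle\zeta,g_i\rangle-\Lambda\|\zeta\|^2\ge0$. The last assertion follows because $\Phi(\pi,\pi)=0$. □

Finally, let $S$ satisfy (1.1), and define
$$s(x)=\max_{0\le k\le m}\|S^kx-x\|,\qquad U=\frac1{m+1}\sum_{k=0}^mS^k.$$
In Sections 2 and 3, the letter $K$ and the constants implicit in $O(\cdot)$ depend only on $m$ and the coefficients. They may change from line to line.

Put $c_0=b_0+\sigma-a_0$ and $c_k=b_k-a_k$ for $k\ge1$. Then $\sum c_k=0$ and $\sum kc_k=-\iota$. Adding $\sigma\|x-y\|^2$ to the right side of (1.1) and expanding gives
$$\|Sy\|^2-\|y\|^2\le\sum_kc_k\|S^kx\|^2+2\Big\langle\sum_ka_kS^kx,Sy-y\Big\rangle-2\Big\langle\sum_kc_kS^kx,y\Big\rangle.\tag{2.2}$$
This holds whichever point is taken as the origin.

**Lemma 2.4.** *For all $x,y\in C$,*
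$$\|Sy-x\|\le\|y-x\|+Ks(x).\tag{2.3}$$
*Consequently:*

1. *$\|Sy-p\|\le\|y-p\|$ for $p\in\operatorname{Fix}(S)$, and $\operatorname{Fix}(S)$ is closed and convex;*
2. *$\|S^jx-x\|\le Kj\,s(x)$ for all $j\ge0$;*
3. *if $x_n\rightharpoonup v$ and $s(x_n)\to0$, then $Sv=v$.*

*Proof.* With the origin at $x$, (2.2) gives
$$\|Sy\|^2-\|y\|^2\le Ks(x)\big(s(x)+\|Sy\|+\|y\|\big).$$
If $\|Sy\|\le s(x)$, then (2.3) is clear. Otherwise divide by $\|Sy\|+\|y\|$.

It follows that $\operatorname{Fix}(S)=\{p\in C:\|Sy-p\|\le\|y-p\|\ \forall y\in C\}$, which gives (1). Induction gives (2). In (3), the quantity $\|Sv-x_n\|^2-\|v-x_n\|^2$ tends to $\|Sv-v\|^2$, and its upper limit is nonpositive by (2.3). □

## 3. Main Results

**Assumption 3.1.**

1. $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $B:H_1\to H_2$ is bounded and linear.
2. The bifunctions $F$ on $C$ and $G$ on $D$ satisfy (A1)–(A4), and $r>0$ is fixed.
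3. $S_1,\dots,S_N:C\to C$ are normally $m$-generalized hybrid, each with its own coefficients.
4. $\mathcal S:=\Gamma\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i)\ne\emptyset$.

Since commutativity is not assumed, the two families of [8] can be merged into one list. We add the mapping $S_0=J_r^F|_C$, which is nonexpansive and hence regular. The *residuals* of $w\in C$ are
$$\operatorname{res}_i(w)=\|w-S_iw\|\quad(0\le i\le N),\qquad\operatorname{res}_{N+1}(w)=\|Bw-J_r^GBw\|.$$
They all vanish exactly when $w\in\mathcal S$.

A *run of length $L$ of $S$ from $x$* computes the points $S^ky_j$ for $0\le k\le m$ and $0\le j<L$, where
$$y_0=x,\qquad y_{j+1}=\frac1{j+2}x+\frac{j+1}{j+2}Uy_j.\tag{3.1}$$
It costs $mL$ evaluations. By Lemma 2.4(1) and induction,
$$\|S^ky_j-p\|\le\|x-p\|\qquad(p\in\operatorname{Fix}(S)).\tag{3.2}$$

**Algorithm 3.1.** Choose $u\in C$, a preferred label $i_*\in\{0,\dots,N\}$, integers $L_n\ge1$ and numbers $\theta_n\in[0,1]$. Set $u_0=u_1=u$ and $C_1=C$. For $n\ge1$, proceed as follows.

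**Step 1.** Put $x_n=P_C\big(u_n+\theta_n(u_n-u_{n-1})\big)$.

**Step 2.** From $x_n$, perform a run of length $L_n$ of $S_{i_*}$ and a run of length $1$ of every other $S_i$. Let $w_n$ be a point $y_j$, $j<L_n$, of the run of $S_{i_*}$ for which $s(y_j)$ is least. Among the points computed in all the runs, let $f_n$ be one farthest from $x_n$.

**Step 3.** Put $g_n=Bx_n-J_r^GBx_n$. Let $Q_n$ be either $C_n$ or $\{q\in C:\langle u-u_n,q-u_n\rangle\le0\}$, and set
$$C_{n+1}=\big\{q\in Q_n:\ \|f_n-q\|\le\|x_n-q\|,\ \ \|g_n\|^2\le\langle B^*g_n,x_n-q\rangle\big\}.$$

**Step 4.** Put $u_{n+1}=P_{C_{n+1}}u$ and $\tau_n=\|x_n-u_{n+1}\|$.

The first choice of $Q_n$ gives a shrinking projection method. With the second, $C_{n+1}$ is the intersection of $C$ with at most three half-spaces. Iteration $n$ costs $m(L_n+N)+1$ evaluations, together with one application each of $B$ and $B^*$.

**Theorem 3.2.** *Let Assumption 3.1 hold and put $R=\operatorname{dist}(u,\mathcal S)$. Algorithm 3.1 is well defined and has the following properties.*

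1. *The sequences $\{u_n\}$ and $\{w_n\}$ converge strongly to $P_{\mathcal S}u$.*
2. *We have $\sum_n\tau_n^2\le4R^2$, and*
$$\operatorname{res}_i(w_n)\le K\tau_n\quad(0\le i\le N),\qquad\operatorname{res}_{N+1}(w_n)\le3\|B\|\tau_n.$$
3. *If $S_{i_*}$ is regular, then*
$$\operatorname{res}_{i_*}(w_n)\le\frac{K\tau_n}{L_n}.$$

The substance lies in (3). We first show that $U$ is almost nonexpansive on probability distributions. We then compare (3.1) with an auxiliary sequence to which Lemma 2.2 applies.

In the next three statements, $S$ is regular and has a fixed point. A *random point* is a bounded random variable with countably many values in $C$. If $Z$ is a random point, then so is $SZ$, by Lemma 2.4(1).

**Lemma 3.3.** *For every $\eta>0$ there is a constant $K_\eta$, depending only on $\eta$, $m$ and the coefficients, such that every $z\in C$ and every random point $Z$ satisfy*
$$\mathbb E\|SZ-z\|^2-\mathbb E\|Z-z\|^2\le\eta\big(s(z)^2+\|\mathbb EZ-z\|^2\big)+K_\eta\|\mathbb E(SZ-Z)\|^2.$$

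*Proof.* Take $z$ as the origin. Write $s=s(z)$, $e=\mathbb E(SZ-Z)$ and $\Delta=\mathbb E\|SZ\|^2-\mathbb E\|Z\|^2$.

*Case 1: $\sigma>0$.* Let $p$ be a fixed point. For $k\le m$, Lemma 2.4(1) gives
$$\big|\|S^kz-p\|^2-\|p\|^2\big|\le2s\|p\|.$$
Thus (1.1) with $x=z$ and $y=p$ gives $\sigma\|p\|^2\le Ks\|p\|$, so $\|p\|\le Ks$. Expanding $\mathbb E\|SZ-p\|^2\le\mathbb E\|Z-p\|^2$ yields $\Delta\le2\langle p,e\rangle\le Ks\|e\|$. Young's inequality gives the claim.

For the other cases we average along the orbit of $z$. For $0<\mu\le1$, let $X_\mu=S^Jz$, where $\mathbb P(J=j)=\mu(1+\mu)^{-j-1}$ for $j\ge0$. Put
$$\bar x_\mu=\mathbb EX_\mu,\qquad\rho_\mu=(\mathbb E\|X_\mu\|^2)^{1/2}.$$
Since $\mathbb EJ^2\le3/\mu^2$, Lemma 2.4(2) gives $\|\bar x_\mu\|\le\rho_\mu\le Ks/\mu$.

For $\varphi(x)=x$ or $\varphi(x)=\|x\|^2$, a shift of the summation index gives
$$\mathbb E\varphi(S^kX_\mu)=(1+\mu)^k\,\mathbb E\varphi(X_\mu)-\mu\sum_{l<k}(1+\mu)^{k-1-l}\varphi(S^lz).$$
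Also $\sum c_k(1+\mu)^k=-\iota\mu+O(\mu^2)$ and $\sum a_k(1+\mu)^k=1+O(\mu)$. Using $\mu\rho_\mu\le Ks$, we obtain
$$\mathbb E\sum_kc_k\|S^kX_\mu\|^2=-\iota\mu\rho_\mu^2+O\big(\mu s(\rho_\mu+s)\big),$$
$$\mathbb E\sum_kc_kS^kX_\mu=-\iota\mu\bar x_\mu+O(\mu s),\qquad\mathbb E\sum_ka_kS^kX_\mu=\bar x_\mu+O(s).$$
Now average (2.2) over independent $x=X_\mu$ and $y=Z$:
$$\Delta\le-\iota\mu\big(\rho_\mu^2-2\langle\bar x_\mu,\mathbb EZ\rangle\big)+2\langle\bar x_\mu,e\rangle+Ks\big(\mu\rho_\mu+\mu s+\mu\|\mathbb EZ\|+\|e\|\big).\tag{3.3}$$
Put $A=\mu s+\mu\|\mathbb EZ\|+\|e\|$. Then
$$\Delta\le-\iota\mu\rho_\mu^2+K(\rho_\mu+s)A,\qquad\frac{A^2}\mu\le3\mu\big(s^2+\|\mathbb EZ\|^2\big)+\frac3\mu\|e\|^2.\tag{3.4}$$

*Case 2: $\iota>0$.* Maximize the first bound in (3.4) over $\rho_\mu$ and use $s\le A/\mu$. This gives $\Delta\le KA^2/\mu$. The claim follows by taking $\mu$ small.

*Case 3: $-1<\iota\le0$.* We first improve the bound on $\rho_\mu$. Let $\nu=\mu/16$ and $g=\langle\bar x_\mu,\bar x_\nu\rangle$. Inequality (3.3) holds for every random point. For the random point $X_\nu$, the quantities $\Delta$ and $e$ are $\nu\rho_\nu^2$ and $\nu\bar x_\nu$. Hence
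$$\nu(\rho_\nu^2-2g)+\iota\mu(\rho_\mu^2-2g)\le K\mu s(\rho_\mu+\rho_\nu+s).$$
Interchanging the roles of $X_\mu$ and $X_\nu$ gives
$$\mu(\rho_\mu^2-2g)+\iota\nu(\rho_\nu^2-2g)\le K\mu s(\rho_\mu+\rho_\nu+s).$$
Add $-\iota$ times the second inequality to the first, and divide by $(1-\iota^2)\nu>0$. We get
$$\rho_\nu^2\le2\rho_\mu\rho_\nu+Ks(\rho_\mu+\rho_\nu+s).$$
If $\rho_\nu>\max\{\rho_\mu,s\}$, division by $\rho_\nu$ yields
$$\rho_{\mu/16}\le2\rho_\mu+Ks.$$
This inequality is trivial otherwise. Since $\rho_1\le Ks$, iteration gives $\rho_\mu\le K\mu^{-1/4}s$ for $\mu=16^{-l}$, $l\ge0$.

Return to the given $Z$. For these values of $\mu$, (3.4) gives
$$\Delta\le K\mu^{1/2}s^2+K\mu^{-1/4}sA\le K\mu^{1/2}s^2+KA^2/\mu.$$
Taking $l$ large completes the proof. □

**Lemma 3.4.** *Let $\kappa=1/(4m+4)$. There is $\Lambda\ge1/2$, depending only on $m$ and the coefficients, such that every random point $Z$ satisfies*
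$$\mathbb E\|UZ-\mathbb EZ\|^2+\kappa\,\mathbb E\,s(Z)^2\le\mathbb E\|Z-\mathbb EZ\|^2+2\Lambda\|\mathbb E(Z-UZ)\|^2.\tag{3.5}$$

*Proof.* Take $z=\mathbb EZ\in C$ as the origin. Put
$$s=s(z),\quad\delta^2=\mathbb E\,s(Z)^2,\quad\varepsilon=\|\mathbb E(Z-UZ)\|,\quad v_k=\mathbb E\|S^kZ\|^2,$$
$$\Sigma=\sum_{k=0}^m(v_k-v_0)=\sum_{k=0}^{m-1}(m-k)(v_{k+1}-v_k).$$
Note that $\|\mathbb ES^kZ\|\le\delta$ for $k\le m$. For every $y\in C$,
$$\frac1{m+1}\sum_k\|S^ky\|^2-\|Uy\|^2=\frac1{m+1}\sum_k\|S^ky-Uy\|^2\ge2\kappa\,s(y)^2.$$
Therefore $\mathbb E\|UZ\|^2+2\kappa\delta^2\le v_0+4\kappa\Sigma$, and it suffices to prove
$$\Sigma\le\tfrac14\delta^2+K\varepsilon^2.\tag{3.6}$$
We may assume that $\Sigma>0$.

We first show that $s\le K\delta$. For $k<m$, Lemma 3.3 applied to $S^kZ$ gives
$$v_{k+1}-v_k\le\Theta:=\eta(s^2+\delta^2)+4K_\eta\delta^2.$$
Since $\Sigma>0$, these upper bounds imply $v_{k+1}-v_k\ge-m^2\Theta$. As $\sum c_k=0$, it follows that $|\sum c_kv_k|\le K\Theta$.

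Average (2.2) over $x=Z$, with $y=S^jz$ and $j<m$. This gives
$$\|S^{j+1}z\|^2-\|S^jz\|^2\le K\Theta+K\delta s.$$
Summation gives $s^2\le K\Theta+K\delta s$, where $K$ does not depend on $\eta$. Choose $\eta=1/(2K)$ and absorb the term $s^2/2$. We conclude that $s\le K\delta$, with a new constant.

Next let $Z'=S^IZ$, where $I$ is independent of $Z$ and
$$\mathbb P(I=k)=\frac{2(m-k)}{m(m+1)}\qquad(0\le k<m).$$
Then $\|\mathbb EZ'\|\le\delta$, and
$$\mathbb E\|SZ'\|^2-\mathbb E\|Z'\|^2=\frac{2\Sigma}{m(m+1)},\qquad\mathbb E(SZ'-Z')=\frac2m\,\mathbb E(UZ-Z).$$
Apply Lemma 3.3 to $Z'$ with a new parameter $\eta'$. Since $s\le K\delta$, we get $\Sigma\le K\eta'\delta^2+KK_{\eta'}\varepsilon^2$. A small $\eta'$ gives (3.6). □

**Proposition 3.5.** *Consider a run of length $L$ of $S$ from $x$, and let $d=\max\{\|S^ky_j-x\|:k\le m,\ j<L\}$. Then*
$$\sum_{j=0}^{L-1}(j+1)^2s(y_j)^2\le KLd^2,\qquad\text{and hence}\qquad\min_{j<L}s(y_j)\le\frac{Kd}L.$$

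*Proof.* Take $x$ as the origin and let $\Lambda$ be as in Lemma 3.4. For $j<L$ put
$$\xi_j=y_j-Uy_j,\qquad s_j=s(y_j),\qquad\pi_j=\big(y_j,\ \xi_j,\ \tfrac12(\|\xi_j\|^2+\kappa s_j^2)\big).$$
Note that $\|\xi_j\|\le s_j$. If $Z$ takes the value $y_j$ with probability $\lambda_j$, then $\sum\lambda_i\lambda_j\Phi(\pi_i,\pi_j)$ equals the right side of (3.5) minus its left side. Thus $(\pi_j)$ is copositive.

Set $z_0=0$. Given $z_j$, use Lemma 2.3 to adjoin a triple $\pi_j'=(z_j,\zeta_j,\Lambda\|\zeta_j\|^2)$ to the family constructed so far, and put $z_{j+1}=\frac{j+1}{j+2}(z_j-\zeta_j)$. We have
$$0\le\Phi(\pi_{j+1}',\pi_j')=\langle z_{j+1}-z_j,\zeta_{j+1}-\zeta_j\rangle-\Lambda\|\zeta_{j+1}-\zeta_j\|^2.$$
Since $\Lambda\ge1/2$, Lemma 2.2 gives $j\|\zeta_j\|\le2\|z_j\|$. Moreover, $\Phi(\pi_0',\pi_0)\ge0$ and $y_0=z_0$ give $\|\zeta_0\|\le2\|\xi_0\|\le2d$. Writing $E_j=(j+1)^2\|y_j-z_j\|^2$, we obtain
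$$(j+1)\|\zeta_j\|\le4\Big(d+\frac{\sqrt{E_j}}{j+1}\Big)\qquad(0\le j<L).\tag{3.7}$$

The inequality $\Phi(\pi_j',\pi_j)\ge0$ gives
$$\begin{aligned}\|Uy_j-(z_j-\zeta_j)\|^2&\le\|y_j-z_j\|^2-\kappa s_j^2+(2\Lambda-1)\big(2\langle\xi_j,\zeta_j\rangle-\|\zeta_j\|^2\big)\\&\le\|y_j-z_j\|^2-\tfrac\kappa2s_j^2+K\|\zeta_j\|^2.\end{aligned}$$
Multiply by $(j+1)^2$ and use (3.1) and (3.7):
$$E_{j+1}+\tfrac\kappa2(j+1)^2s_j^2\le\Big(1+\frac K{(j+1)^2}\Big)E_j+Kd^2.$$
Consequently $\tilde E_j=E_j+\frac\kappa2\sum_{l<j}(l+1)^2s_l^2$ satisfies
$$\tilde E_0=0,\qquad\tilde E_{j+1}\le\big(1+K(j+1)^{-2}\big)\tilde E_j+Kd^2.$$
The product $\prod_j(1+K(j+1)^{-2})$ converges, so $\tilde E_L\le KLd^2$. This is the first assertion. The second follows from $\sum_{j<L}(j+1)^2\ge L^3/3$. □

*Proof of Theorem 3.2.* The set $\mathcal S$ is closed and convex by Lemmas 2.1 and 2.4. Let $p\in\mathcal S$. By (3.2), $\|f_n-p\|\le\|x_n-p\|$. Since $I-J_r^G$ is firmly nonexpansive and vanishes at $Bp$, we also have $\|g_n\|^2\le\langle B^*g_n,x_n-p\rangle$.

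For either choice of $Q_n$ we have $C_n\subset Q_n$ and $u_n=P_{Q_n}u$. By induction, each $C_n$ is closed and convex and contains $\mathcal S$. Thus the algorithm is well defined and $\|u_n-u\|\le R$.

Since $u_{n+1}\in Q_n$, (2.1) gives
$$\|u_{n+1}-u_n\|^2\le\|u_{n+1}-u\|^2-\|u_n-u\|^2.$$
Hence $\sum\|u_{n+1}-u_n\|^2\le R^2$. Also $\tau_n\le\|u_{n+1}-u_n\|+\|u_n-u_{n-1}\|$, so $\sum\tau_n^2\le4R^2$.

Put $d_n=\|f_n-x_n\|$, and let $s^{(i)}$ denote the function $s$ associated with $S_i$. From $u_{n+1}\in C_{n+1}$ and the choice of $f_n$ we get
$$d_n\le2\tau_n,\qquad\|g_n\|\le\|B\|\tau_n,\qquad s^{(i)}(x_n)\le d_n,\qquad\|w_n-x_n\|\le d_n.\tag{3.8}$$
By (2.3),
$$\operatorname{res}_i(w_n)\le2\|w_n-x_n\|+Ks^{(i)}(x_n)\le K\tau_n\qquad(0\le i\le N).$$
Since $I-J_r^G$ is nonexpansive, $\operatorname{res}_{N+1}(w_n)\le\|g_n\|+\|B\|d_n\le3\|B\|\tau_n$. This proves (2).

If $S_{i_*}$ is regular, Proposition 3.5 gives $\operatorname{res}_{i_*}(w_n)\le Kd_n/L_n$. This proves (3).

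Finally, let $v$ be a weak cluster point of $\{u_n\}$. Since $\|x_n-u_n\|\to0$, it is also a weak cluster point of $\{x_n\}$. By (3.8) and Lemma 2.4(3), $S_iv=v$ for $0\le i\le N$. The same lemma, applied to $J_r^G$ on $H_2$ with $m=1$, gives $Bv\in EP(G)$. Thus $v\in\mathcal S$.

As $\|v-u\|\le R$, we have $v=P_{\mathcal S}u$. Therefore $u_n\rightharpoonup v$, and
$$\|u_n-v\|^2=\|u_n-u\|^2-R^2-2\langle u_n-v,v-u\rangle\le-2\langle u_n-v,v-u\rangle\to0.$$
By (3.8), $w_n\to v$ as well. □

## 4. Applications

We first express Theorem 3.2 in terms of the number of evaluations. Fix $t\in[0,1/2]$ and choose
$$L_n=\big\lceil n^{1/(2t)-1}\big\rceil\quad\text{if }t>0,\qquad L_n=2^n\quad\text{if }t=0.$$
Suppose that a budget of $M$ evaluations allows exactly $n\ge1$ complete iterations. If $t>0$, let $\hat w_M=w_k$, where $k\in[n/2,n]$ minimizes $\tau_k$. If $t=0$, let $\hat w_M=w_n$.

**Theorem 4.1.** *Let Assumption 3.1 hold. If $t<1/2$, assume also that $S_{i_*}$ is regular. Then $\hat w_M\to P_{\mathcal S}u$ strongly, and*
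$$\operatorname{res}_{i_*}(\hat w_M)\le\frac{K'R}{M^{1-t}},\qquad\operatorname{res}_i(\hat w_M)\le\frac{K'R}{M^t}\quad(i\le N),\qquad\operatorname{res}_{N+1}(\hat w_M)\le\frac{K'\|B\|R}{M^t}.$$
*The constant $K'$ depends only on $t$, $N$, $m$ and the coefficients.*

*Proof.* Convergence follows from Theorem 3.2(1).

Let $t>0$. The cost of $n+1$ iterations exceeds $M$, so $M\le K'n^{1/(2t)}$. The selected $k$ satisfies
$$\tau_k^2\le8R^2/n,\qquad L_k\ge(n/2)^{1/(2t)-1}.$$
After enlarging $K'$, we obtain $\tau_k\le K'RM^{-t}$ and $\tau_k/L_k\le K'RM^{t-1}$.

If $t=0$, then $M\le K'2^n=K'L_n$ and $\tau_n\le2R$. In both cases, parts (2) and (3) of Theorem 3.2 give the estimates. For $t=1/2$, part (2) alone suffices. □

For a single mapping, the fast rate requires no projections.

**Theorem 4.2.** *Let $S:C\to C$ be a regular normally $m$-generalized hybrid mapping with a fixed point. Then the iteration (3.1) satisfies*
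$$\min_{j<L}\|y_j-Sy_j\|\le\frac{K\operatorname{dist}(x,\operatorname{Fix}(S))}{L}\qquad(L\ge1),$$
*where $K$ depends only on $m$ and the coefficients.*

*Proof.* By (3.2), the number $d$ in Proposition 3.5 is at most $2\operatorname{dist}(x,\operatorname{Fix}(S))$. □

For example, consider a 2-generalized hybrid mapping, defined by
$$\begin{aligned}&\alpha_1\|S^2x-Sy\|^2+\alpha_2\|Sx-Sy\|^2+(1-\alpha_1-\alpha_2)\|x-Sy\|^2\\&\qquad\le\beta_1\|S^2x-y\|^2+\beta_2\|Sx-y\|^2+(1-\beta_1-\beta_2)\|x-y\|^2.\end{aligned}$$
It is regular whenever $2(\alpha_1-\beta_1)+\alpha_2-\beta_2>-1$. No sign conditions on the individual coefficients are needed.

## 5. Examples Showing Sharpness

### 5.1. The threshold for the index

For $u\in C$, put $W_0(u)=\{u\}$ and
$$W_{n+1}(u)=\overline{\operatorname{conv}}\big(W_n(u)\cup S(W_n(u))\big).$$
The set $W_n(u)$ contains every point obtainable from $u$ by $n$ evaluations of $S$ and arbitrary convex combinations. This covers Mann and Ishikawa iterations, Halpern iterations anchored at $u$, and all their means, even with adaptive weights.

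**Theorem 5.1.** *For every $\iota\le-1$ there are an integer $m$, a closed convex subset $C$ of a Hilbert space, and a mapping $S:C\to C$ with the following properties. The mapping satisfies (1.1) with defect $0$ and index $\iota$, and $\operatorname{Fix}(S)=\{0\}$. For each $n\ge2$ there is $u\in C$ with $\|u\|=1$ such that*
$$\|y-Sy\|\ge\frac1{85\sqrt n}\qquad\text{for all }y\in W_n(u).$$

*Proof.* We construct orbits of constant norm. Their first component decays slowly, and the lost norm passes to a second component of alternating sign.

*Step 1: the orbits.* Work in $L^2(0,1)\oplus L^2(0,\infty)$. For $v\in L^2(0,1)$ put
$$(Tv)(t)=tv(t),\qquad\omega(t)=\sqrt{1-t^2},\qquad|v|_*=\|\omega v\|.$$
Thus $|v|_*^2=\|v\|^2-\|Tv\|^2$. Let $\mathcal V=\{v\ne0:v\ge\frac18|v|_*\omega\}$.

Fix a smooth $\psi\ge0$ with compact support in $(1,2)$ and $\|\psi\|=1$, and put $\psi_\tau=\tau^{-1/2}\psi(\cdot/\tau)$. For $v\in\mathcal V$ and $\tau\ge1$, define
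$$\phi_v(\tau)=\int_0^1(1-t^{2\tau})v(t)^2\,dt,\qquad g_v(\tau)=\sqrt{\phi_v(\tau)}\,\psi_\tau.$$
Set also $g_v(0)=0$. For $\tau\ge1$ we have $|v|_*^2\le\phi_v(\tau)\le\tau|v|_*^2$.

The inequality $x^ke^{-x}\le k!(1-e^{-x})$, valid for $x\ge0$ and $k\ge1$, gives $|\phi_v^{(k)}(\tau)|\le k!\,\tau^{-k}\phi_v(\tau)$. Moreover, $\tau^k\partial_\tau^k\psi_\tau$ is a normalized dilate of a fixed smooth function with compact support. The chain and product rules therefore give
$$\|g_v^{(6)}(\tau)\|\le K_0|v|_*\tau^{-11/2}\qquad(\tau\ge1),\tag{5.1}$$
where $K_0$ depends only on $\psi$.

Put
$$o_j(v)=\big(T^jv,(-1)^jg_v(j)\big),\qquad\Omega=\{o_j(v):v\in\mathcal V,\ j\ge0\}.$$
Then $\|o_j(v)\|=\|v\|$. A point of $\Omega$ determines $j$ through the support of its second component. It then determines $v$, because $T$ is injective.

*Step 2: the set $C$.* For integers $i\ge1$, let $\ell_i(v)=\int_0^1(1-t)^2t^i\omega v\,dt$. Define the closed convex cone
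$$C=\big\{(v,g):v\ge0,\ \ \|g\mathbf 1_{(0,4i)}\|\le K_1i^{9/2}\ell_i(v)\ \text{ for all }i\ge1\big\}.$$
We claim that $\Omega\subset C$ for a large absolute constant $K_1$. If $j\ge4i$, then $g_v(j)$ vanishes on $(0,4i)$. If $j<4i$, then $\|g_v(j)\|\le2\sqrt i\,|v|_*$, while
$$\ell_i(T^jv)\ge\frac{|v|_*}8\int_0^1(1-t)^3t^{5i}\,dt\ge\frac{|v|_*}8\cdot\frac6{(9i)^4}.$$
This proves the claim. Note also that $0$ is the only point of $C$ whose first component vanishes.

*Step 3: the mapping.* Set $So_j(v)=o_{j+1}(v)$. For $y=(v,g)\in C\setminus\Omega$, set
$$Sy=(v^\sharp,0),\qquad v^\sharp=Tv+\beta|v|_*\omega,$$
where $\beta\in\{\frac16,\frac13\}$ is chosen to maximize $\|Sy-y\|$. In particular, $S0=0$.

If $v\ne0$, then $|v^\sharp|_*\le\frac43|v|_*$ and $v^\sharp\ge\frac16|v|_*\omega$, so $v^\sharp\in\mathcal V$. Thus $S$ maps $C\setminus\{0\}$ into $\Omega$. Since $\langle Tv,\omega\rangle\le|v|_*$, we also have
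$$\|v^\sharp\|^2\le\|Tv\|^2+\big(\tfrac23+\tfrac19\big)|v|_*^2\le\|v\|^2.$$
It follows that every $y=(v,g)\in C$, with $Sy=(v',g')$, satisfies
$$\|Sy\|\le\|y\|,\qquad v'\ge Tv,\qquad\|g'\mathbf 1_{(0,4i)}\|\le K_1i^{9/2}\ell_i(v).\tag{5.2}$$
The last inequality holds because either $g'=0$ or $v'=Tv\le v$.

We also have
$$\|Sy-y\|\ge|v|_*/15.\tag{5.3}$$
Outside $\Omega$, the two candidates for $Sy$ are at distance $\frac16\sqrt{2/3}\,|v|_*$ from each other, and $y$ is at least half this distance from one of them. For $y=o_j(v_0)$, nonnegativity of $\psi$ gives
$$\|Sy-y\|\ge\|g_{v_0}(j+1)+g_{v_0}(j)\|\ge|v_0|_*\ge|v|_*.$$
This proves (5.3), and hence $\operatorname{Fix}(S)=\{0\}$.

*Step 4: inequality (1.1).* Let $\gamma=-1-\iota\ge0$, and put
$$p(t)=\Big(\frac{1+t}2\Big)^6,\qquad q(t)=p(t)\big(t-\gamma(1-t)-(1-t)^2\big).$$
For an integer $\nu\ge9$, define the coefficients by $\sum a_kt^k=t^\nu p(t)$ and $\sum b_kt^k=t^\nu q(t)$, with $m=\nu+8$. Both sets of coefficients sum to $1$, and the index is $p'(1)-q'(1)=\iota$.

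For $x=0$, (1.1) is the first inequality in (5.2). If $x\ne0$, then $S^\nu x=o_i(v_0)$ for some $v_0\in\mathcal V$ and $i\ge\nu-1$. All $S^kx$ with $k\ge\nu$ have the same norm. Since $\|Sy\|\le\|y\|$, it suffices to prove
$$\Big\langle\sum_ka_kS^kx,Sy\Big\rangle-\Big\langle\sum_kb_kS^kx,y\Big\rangle\ge0\qquad(y=(v,g)\in C).\tag{5.4}$$
By (5.2), the first components contribute at least
$$\int_0^1\big(tp(t)-q(t)\big)t^iv_0v\,dt\ge2^{-6}\int_0^1(1-t)^2t^iv_0v\,dt\ge2^{-9}|v_0|_*\ell_i(v).$$

Both $p$ and $q$ are divisible by $(1+t)^6$. Because the signs alternate, the second components of the two sums in (5.4) are linear combinations of the sixth differences of $g_{v_0}$ at $i$, $i+1$ and $i+2$. By (5.1), their norms are at most $K_2|v_0|_*i^{-11/2}$, where $K_2$ depends only on $\gamma$ and $\psi$. They are supported in $(0,2i+16)\subset(0,4i)$.

By the definition of $C$ and (5.2), the contribution of the second components to (5.4) has absolute value at most
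$$2K_1K_2|v_0|_*\ell_i(v)/i.$$
Thus (5.4) holds once $\nu-1\ge2^{10}K_1K_2$.

*Step 5: the lower bound.* Let $u=(v_1,0)$ with $v_1=\sqrt n\,\mathbf 1_{(1-1/n,1)}$. By (5.2) and induction, every $(v,g)\in W_n(u)$ satisfies $v\ge T^nv_1$. Since $(1-1/n)^{2n}\ge1/16$,
$$|v|_*^2\ge n\int_{1-1/n}^1(1-t)t^{2n}\,dt\ge\frac1{32n}.$$
Now (5.3) completes the proof. □

A run of length $L$ from $u$ lies in $W_{mL}(u)$. Hence the conclusion of Theorem 4.2 fails for this mapping. So does that of Theorem 3.2(3), as one sees by taking zero bifunctions and $L_1$ large.

### 5.2. Optimality of the exponents

Consider deterministic methods that know $C$, $D$, $B$, $u$, $r$ and the coefficients, but access $S_0,\dots,S_N,J_r^G$ only through at most $M$ evaluations. No restriction to convex combinations is imposed.

Call $(t_0,\dots,t_{N+1})\in[0,\infty)^{N+2}$ *attainable* if the following holds for every choice of regular coefficients. There are a method and constants $K',M_0$ such that, for $M\ge M_0$, the output $w$ satisfies
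$$\operatorname{res}_i(w)\le K'RM^{-t_i}\qquad(0\le i\le N+1)$$
on every problem satisfying Assumption 3.1 with these coefficients and $\|B\|\le1$.

**Theorem 5.2.** *A tuple is attainable if and only if $t_i+t_j\le1$ for all $i\ne j$ and $t_{N+1}\le1/2$. Algorithm 3.1 attains every such tuple.*

*Proof.* Suppose that the conditions hold. If all $t_i\le1/2$, use Theorem 4.1 with $t=1/2$. Otherwise exactly one exponent $t_{i_*}$ exceeds $1/2$, and $i_*\le N$. Use Theorem 4.1 with $t=1-t_{i_*}$.

For necessity we use a resisting oracle in the manner of Nemirovski and Yudin [18], built on a shift as in [19]. Let $H=\mathbb R\oplus\ell^2$, $\Pi=\{0\}\oplus\ell^2$ and $n=M+1$.

*Claim.* Let $0<\varepsilon\le\varepsilon'$ and $5\varepsilon\varepsilon'\le1/n$. For any deterministic method making at most $M$ queries to a mapping $V$, there is a nonexpansive $V:H\to H$, with a fixed point of norm $1$ in $\Pi$, for which the output $w$ satisfies
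$$\operatorname{dist}(w,\Pi)\ge\varepsilon'\quad\text{or}\quad\|w-Vw\|\ge\varepsilon.$$

To prove the claim, pad the queries if necessary and regard the output as the $n$th query. Put $\chi(\tau)=\min\{\varepsilon,(\tau+\varepsilon+\varepsilon')_+\}$. At the $k$th query $(\tau_k,y_k)$, choose a unit vector $e_k\in\ell^2$ orthogonal to $y_1,\dots,y_k,e_1,\dots,e_{k-1}$, and answer
$$V(\tau_k,y_k)=\Big(\tau_k-\chi(\tau_k),\ \ n^{-1/2}e_1+\sum_{l<k}\langle y_k,e_l\rangle e_{l+1}\Big).$$
Since $\langle y_k,e_l\rangle=0$ for $l\ge k$, the sum can be taken over all $l<n$. Thus $V$ is nonexpansive on the queried points.

Let $p=(0,n^{-1/2}\sum_{l\le n}e_l)$. It is not a queried point, and
$$\begin{aligned}\|V(\tau_k,y_k)-p\|^2-\|(\tau_k,y_k)-p\|^2&\le\chi(\tau_k)^2-2\tau_k\chi(\tau_k)-\frac1n\\&\le5\varepsilon\varepsilon'-\frac1n\le0.\end{aligned}$$
Set $Vp=p$. By Kirszbraun's theorem [10], a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Extend $V$ in this way. If $|\tau_n|<\varepsilon'$, then $\|w-Vw\|\ge\chi(\tau_n)=\varepsilon$. This proves the claim.

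For any nonexpansive $V:H\to H$, the mapping $J_V=\frac34I+\frac14V$ is firmly nonexpansive and bijective, with Lipschitz inverse. Therefore $A=(J_V^{-1}-I)/r$ is monotone and Lipschitz. The bifunction $\langle Ax,y-x\rangle$ satisfies (A1)–(A4) and has resolvent $J_V$. So, with $C=D=H$ and $u=0$, any of the $N+2$ operators $S_0,\dots,S_N,J_r^G$ may be taken to be $J_V$.

Suppose that a tuple with $t_i\ge t_j$, $i\ne j$ and $t_i+t_j>1$ is attained with constant $K'$. Take $B=I$. Let operator $i$ be $J_V$, let operator $j$ be $J_{P_\Pi}$, and let the others be $I$. For large $M$ the claim applies with $\varepsilon=5K'M^{-t_i}$ and $\varepsilon'=5K'M^{-t_j}$. Then $R\le1$, but $\operatorname{res}_i(w)\ge\varepsilon/4$ or $\operatorname{res}_j(w)\ge\varepsilon'/4$. This is a contradiction.

If $t_{N+1}>1/2$, take $B=P_\Pi$ and $J_r^G=J_V$, and let the other operators be $I$. Apply the claim to the output $Bw\in\Pi$, with $\varepsilon=\varepsilon'=5K'M^{-t_{N+1}}$. This gives $\operatorname{res}_{N+1}(w)\ge\varepsilon/4$, again a contradiction. □

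## 6. Conclusion

Cesàro means of length $m+1$ suffice for strong convergence to the nearest common solution, without commutativity. Inside a Halpern iteration they give the residual order $1/M$ for every regular normally $m$-generalized hybrid mapping with a fixed point. For families of regular mappings, the resulting projection algorithm attains all worst-case residual exponents available to deterministic methods.

The condition $\iota>-1$ cannot be weakened uniformly in $m$ for methods based on convex combinations. We have not determined the least $m$ for which acceleration fails, or whether other kinds of methods can accelerate the nonregular mappings.
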